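# De Finetti Theorems for Linear Models with Arbitrary Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y_1,Y_2,\ldots$ be observed at fixed design points of a linear model with an intercept. Suppose that the law of a linear statistic is unchanged by any rearrangement of its coefficients which preserves the quantity it estimates. For finitely many regressors, we show that this symmetry characterizes the mixtures of linear models with iid errors of arbitrary law if and only if $(X_n'X_n)^{-1}\to0$. No moments are assumed. When $n$ observations involve $o(n)$ parameters, the same holds for square integrable sequences if and only if each leverage tends to zero. For every design with $o(n)$ parameters, and without moments, symmetry of the error contrasts alone implies that $Y$ is a mean vector plus an exchangeable sequence. For finitely many square integrable observations there is a Wasserstein bound in terms of leverages. There is no corresponding bound in variation distance.

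## 1. Introduction

A de Finetti theorem derives a statistical model, together with a prior, from a symmetry of the observations. Diaconis, Eaton and Lauritzen (1992) derived the normal linear model from invariance under the rotations which fix the mean space. Rotations force the errors to be normal. This paper treats the linear model whose errors are iid with a completely unknown law.

The following example shows the symmetry involved.

**Example 1.1.** Let $x_1,x_2,\ldots$ be known vectors which span $\mathbb R^d$ and have first coordinate 1. Consider the model $Y_i=x_i'\beta+\epsilon_i$, where the $\epsilon_i$ are iid with law $\mu$. If $(\beta,\mu)$ has prior $\Pi$, then

$$P(Y_1\le y_1,\ldots,Y_k\le y_k)=\int\prod_{i=1}^k\mu(-\infty,\,y_i-x_i'\beta]\;\Pi(d\beta,d\mu),\qquad k\ge1. \tag{1.1}$$

The linear statistic $a\cdot Y=\sum a_iY_i$ has systematic part $(\sum a_ix_i)'\beta$. Every law of the form (1.1) therefore has the following property.

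> If the coefficients $b$ are a rearrangement of the coefficients $a$, and $\sum a_ix_i=\sum b_ix_i$, then $a\cdot Y$ and $b\cdot Y$ have the same law.

For a linear trend, $x_i=(1,i)'$, this says for instance that $Y_1+Y_4$ is distributed as $Y_2+Y_3$, and $2Y_2+Y_3$ as $2Y_3+Y_1$. With only an intercept, it is exchangeability, by the Cramér–Wold theorem. Rotational invariance is the stronger requirement in which $b$ need only have the same length as $a$.

Let $X_n$ be the matrix with rows $x_1',\ldots,x_n'$.

**Theorem 1.1:** *Every sequence with the property above has a law of the form (1.1) if and only if $(X_n'X_n)^{-1}\to0$. In this case $\Pi$ is unique once the location of $\mu$ is fixed.*

Thus the regression coefficients, the additive structure, and the independence and common law of the errors all follow from one judgment about observables. The design need not be replicated or bounded. The condition on it is the classical one for consistency of least squares, even though least squares itself can fail for the errors allowed here.

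The paper is organized as follows. Section 2 gives the argument on which the infinite theorems rest. Section 3 applies it to general linear models, including those with infinitely many parameters, and proves Theorem 1.1. A finite theorem is proved in Section 4, with a residual bootstrap as the approximating mixture. Vector observations are treated in Section 5.

The main technical work is to construct the error law when no error is observed and no moment exists. This is done in Appendix A by regressing on a random pairing of the design points. Appendix B gives three examples which mark the limits of the theorems.

### 1.2 Historical Notes

Theorem 1.1 with $d=1$ is de Finetti's theorem; see Hewitt and Savage (1955), and Diaconis and Freedman (1980) for the finite form. Normal models were characterized by Freedman (1963), Dawid (1978) and Smith (1981). Normal linear models were treated by Lauritzen (1988) and by Diaconis, Eaton and Lauritzen (1992). The latter authors noted that their bound for regression tends to zero exactly when least squares is consistent, and that observation suggested Theorem 1.1. Their approximation of random orthogonal matrices has since been made sharp by Jiang and Ma (2019) and Stewart (2020). In this line of work one averages over a compact group or conditions on a sufficient statistic. The symmetry used here supplies neither, since the permutations allowed depend on the statistic.

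Other relaxations of exchangeability include the local exchangeability of Campbell et al. (2023) and the weighted exchangeability studied by Barber et al. (2024). Fortini and Petrone (2025) give a recent survey. Ressel (1985) derived many de Finetti theorems from the form of the characteristic function, and our hypothesis is of that kind. We know of no earlier characterization of (1.1) for general designs.

The symmetry has been used in the opposite direction. Lei and Bickel (2021), Wen, Wang and Wang (2022) and Guan (2024) assume exchangeable errors and obtain exact tests by eliminating the design together with permuted copies of it. Theorem 3.1 is a converse to the distributional identity behind such tests.

Several tools are borrowed. The fit in Appendix A is a version of the generalized S-estimator of Croux, Rousseeuw and Hössjer (1994), with the kernel criterion of Erdogmus and Principe (2002). Permuted regressors appear as pseudovariables in Wu, Boos and Stefanski (2007). Wasserstein bounds for the residual bootstrap under an assumed linear model go back to Freedman (1981) and Bickel and Freedman (1983). The role of square summable shifts goes back to Shepp (1965). For signed mixing measures, used in Appendix B, see Kerns and Székely (2006).

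## 2. An Exchange Argument

A *linear model* is a subspace $M\subseteq\mathbb R^{\mathbb N}$ which is closed in the product topology and contains the constant sequences. For a finite set $S$ of units, $M_S$ is the restriction of $M$ to $S$. Call $M$ *parsimonious* if

$$\inf_S\ \frac{\dim M_S}{|S|}=0. \tag{2.1}$$

This holds whenever the first $n$ means involve $o(n)$ parameters.

Coefficient vectors $a,b,\ldots$ always have finitely many nonzero entries. The space of *error contrasts* is

$$N=\{a\mid a\cdot m=0\text{ for all }m\in M\}.$$

The entries of a contrast sum to zero. Let $R(y)$ list the values $v\cdot y$ as $v$ runs through a basis of $N$. Since $M$ is closed, $R(y)=R(z)$ if and only if $y-z\in M$.

We consider two conditions on a random sequence $Y$. In both, $b$ is obtained by permuting the entries of $a$.

**(E)** If $a-b\in N$, then $a\cdot Y\overset d=b\cdot Y$.

**(E$_0$)** If $a\in N$ and $b\in N$, then $a\cdot Y\overset d=b\cdot Y$.

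Condition (E) is the property in Example 1.1. The weaker condition (E$_0$) concerns only $R(Y)$.

Let $\mathcal P_0$ be the set of laws on $\mathbb R$ whose smallest median is 0. Say that $Y$ is a *mixture of linear models* if $Y\overset d=m+\epsilon$, where $(m,\mu)$ is a random element of $M\times\mathcal P_0$ and, given $(m,\mu)$, the $\epsilon_i$ are iid with law $\mu$. The law of $(m,\mu)$ is the *mixing measure*. The centering is no restriction, because $M$ contains the constants. Every such mixture satisfies (E).

To see how a converse might go, imagine that the experiment also has control units, on which errors $\epsilon_1,\epsilon_2,\ldots$ are observed directly. Placing $a$ on the experimental units and $b$ on the controls is a rearrangement of doing the opposite. Hence $a\cdot Y+b\cdot\epsilon\overset d=b\cdot Y+a\cdot\epsilon$ whenever $a-b\in N$. The first proposition says that such controls can always be constructed.

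**Proposition 2.1:** *Let $M$ be parsimonious and let $Y$ satisfy (E$_0$). There is a random $\mu\in\mathcal P_0$, jointly distributed with $Y$, with the following property. If the $\epsilon_i$ are iid with law $\mu$ given $(Y,\mu)$, then*

$$R(Y)\overset d=R(\epsilon). \tag{2.2}$$

*If $Y$ satisfies (E), then moreover*

$$(\mu,\ Y+\epsilon,\ R(Y))\overset d=(\mu,\ Y+\epsilon,\ R(\epsilon)). \tag{2.3}$$

The *directing measure* of an exchangeable sequence is the limit of its empirical laws.

**Proposition 2.2:** *Let $M$ be parsimonious. If $\epsilon$ and $\epsilon^*$ are exchangeable sequences with $\epsilon^*-\epsilon\in M$ almost surely, then their directing measures are almost surely translates of each other.*

Both propositions are proved in Appendix A.

Call a fixed law $\mu$ *recoverable* if a sequence $\epsilon$, iid with law $\mu$, is almost surely a Borel function of $R(\epsilon)$.

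**Proposition 2.3:** *Let $M$ be parsimonious and let $Y$ satisfy (E). If the law $\mu$ of Proposition 2.1 is almost surely recoverable, then $Y$ is a mixture of linear models, and the mixing measure is unique.*

**Proof:** The conditional law of $\epsilon$ given $(\mu,R(\epsilon))$ is almost surely a point mass. So $\epsilon=\Gamma(\mu,R(\epsilon))$ for a Borel function $\Gamma$. Put

$$m=Y-\Gamma(\mu,R(Y)).$$

The relation $R(\Gamma(\mu,r))=r$ holds almost surely for $r=R(\epsilon)$. By (2.3) it also holds for $r=R(Y)$, so $m\in M$.

Now apply the map $(\mu,z,r)\mapsto z-\Gamma(\mu,r)$ to both sides of (2.3). This gives $m+\epsilon\overset d=Y$. Since $m$ is a function of $(Y,\mu)$, the $\epsilon_i$ are iid with law $\mu$ given $(m,\mu)$. This is the required representation.

Let $(m^*,\mu^*,\epsilon^*)$ be another, and couple the two so that $m^*+\epsilon^*=m+\epsilon$. Proposition 2.2 gives $\mu^*=\mu$. Hence $(\mu,\epsilon^*)\overset d=(\mu,\epsilon)$, and

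$$\epsilon^*=\Gamma(\mu,R(\epsilon^*))=\Gamma(\mu,R(\epsilon))=\epsilon .$$

Therefore $m^*=m$ as well. □

## 3. Univariate Linear Models

The first result needs no condition on the design beyond parsimony.

**Theorem 3.1:** *Let $M$ be parsimonious. Then $Y$ satisfies (E$_0$) if and only if, on an extension of the probability space, there is an exchangeable sequence $\epsilon$ with $Y-\epsilon\in M$ almost surely. The directing measure of $\epsilon$ is unique up to translation.*

**Proof:** If such an $\epsilon$ exists, then $a\cdot Y=a\cdot\epsilon$ for $a\in N$, and (E$_0$) follows. Conversely, by (2.2) we can couple $Y$ with a copy of the sequence $\epsilon$ of Proposition 2.1 so that $R(Y)=R(\epsilon)$. Uniqueness is Proposition 2.2. □

In Theorem 3.1 the mean vector $Y-\epsilon$ may depend on the individual errors. Whether (E) removes this dependence is decided by the condition

$$M\cap\ell^2=\{0\}. \tag{3.1}$$

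This says that $N$ is dense in $\ell^2$. The leverage of unit $i$ among the first $n$ units is the squared distance from the coordinate vector $e_i$ to $N\cap\mathbb R^n$. So (3.1) holds if and only if the leverage of each unit tends to zero. In Example 1.1 it says that $\sum(x_i'\beta)^2=\infty$ for all $\beta\ne0$. By compactness of the sphere, this is equivalent to $(X_n'X_n)^{-1}\to0$. Hence the next result contains Theorem 1.1.

**Theorem 3.2:** *For a parsimonious model $M$, the following are equivalent.*

*(a) $M\cap\ell^2=\{0\}$.*

*(b) Every sequence of square integrable variables satisfying (E) is a mixture of linear models.*

*If $\dim M<\infty$, they are also equivalent to:*

*(c) Every sequence satisfying (E) is a mixture of linear models.*

*When these statements hold, the mixing measures are unique.*

Part (c) uses the following lemma.

**Lemma 3.3:** *Let $x_i\in\mathbb R^d$ satisfy $\sum(x_i'\beta)^2=\infty$ for all $\beta\neq0$. Let the $\epsilon_i$ be iid, and let $\theta$ be any random vector, possibly dependent on them. Then $\theta$ is almost surely a Borel function of the sequence $Z_i=\epsilon_i+x_i'\theta$.*

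**Proof:** Use induction on $d$, the case $d=0$ being trivial. If the $x_i$ are unbounded, take a subsequence along which $|x_i|\to\infty$ and $x_i/|x_i|\to u$. Along it $Z_i/|x_i|\to u'\theta$ in probability, so $u'\theta$ is a function of $Z$. Subtracting $(x_i'u)(u'\theta)$ from $Z_i$ leaves the same problem in $u^\perp$.

If the $x_i$ are bounded, we use a standard convexity argument, as in Pollard (1991). Let $\rho(y)=(1+(y-y_0)^2)^{1/2}$, with $y_0$ chosen so that $E\dot\rho(\epsilon_1)=0$. For large $n$ the function $\beta\mapsto\sum_{i\le n}\rho(Z_i-x_i'\beta)$ has a unique minimizer, which we write as $\theta+\beta_n$. It suffices to show that $\beta_n\to0$ in probability.

Put $z_i=(X_n'X_n)^{-1/2}x_i$. Then $\sum_{i\le n} z_iz_i'=I$ and $\max_{i\le n}|z_i|\to0$. Let $w(y)=\min_{|h|\le1}\ddot\rho(y+h)$, which lies in $(0,1]$. For fixed $K$, large $n$ and all $t$ with $|t|=K$,

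$$\sum_{i\le n}[\rho(\epsilon_i-z_i't)-\rho(\epsilon_i)]\ \ge\ -t'\sum_{i\le n}\dot\rho(\epsilon_i)z_i+\frac12\,t'\Big(\sum_{i\le n}w(\epsilon_i)z_iz_i'\Big)t .$$

The first sum on the right has mean square length at most $d$. The matrix tends in probability to $Ew(\epsilon_1)I$, since $\sum|z_i|^4\to0$. So for large $K$ and $n$, with probability near one, the right side is positive on the whole sphere $|t|=K$. By convexity $(X_n'X_n)^{1/2}\beta_n$ is bounded in probability, and hence $\beta_n\to0$. □

**Proof of Theorem 3.2:** Assume (a), and let $Y$ be square integrable and satisfy (E). By (2.2), $v\cdot\epsilon$ is square integrable for a nonzero $v\in N$. Hence $\mu$ has finite variance almost surely. Every law with finite variance is recoverable. Indeed, choose $v^{(n)}\in N$ tending to $e_i$ in $\ell^2$. As its entries sum to zero, $v^{(n)}\cdot\epsilon\to\epsilon_i-\int y\,\mu(dy)$ in mean square. Proposition 2.3 now gives (b), with uniqueness.

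Next assume (a) and $\dim M=d<\infty$. Write $M=\{(x_i'\beta)_i\mid\beta\in\mathbb R^d\}$, and let the $\epsilon_i$ be iid with any law. Choose $d$ units whose $x_i$ form a basis, and let $\theta$ solve $x_i'\theta=-\epsilon_i$ on these units. Each $Z_i=\epsilon_i+x_i'\theta$ is then a contrast in $\epsilon$. By Lemma 3.3, $\theta$ is a function of $R(\epsilon)$, and so is $\epsilon$. Thus every law is recoverable, and Proposition 2.3 gives (c), with uniqueness. Clearly (c) implies (b).

Finally suppose that $M$ contains a unit vector $u$ of $\ell^2$. We use a conditioned normal law of the kind found in Lauritzen (1988). Let $Z$ be iid standard normal and put $Y=Z-(u\cdot Z)u$. Then $a\cdot Y$ is normal with mean 0 and variance $|a|^2-(a\cdot u)^2$, so (E) holds. If $Y$ were a mixture, a nonzero $v\in N$ would give

$$|v|^2=E(v\cdot Y)^2=|v|^2\,E\operatorname{Var}(\mu).$$

It would follow that $EY_i^2\ge E\operatorname{Var}(\mu)=1$ for all $i$. But $EY_i^2=1-u_i^2$. So (b) fails. □

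Proposition 2.3 also dispenses with moments in some models with infinitely many parameters.

**Example 3.1: Two way layout.** Index the units by $(i,j)\in\mathbb N^2$, and let $M$ consist of the arrays $\alpha_i+\beta_j$. A $K\times K$ block involves $2K-1$ parameters, so $M$ is parsimonious. For $r>\max(i,j)$, the contrasts

$$\epsilon_{ij}+(\epsilon_{rr}-\epsilon_{ir}-\epsilon_{rj})$$

are $\epsilon_{ij}$ plus iid variables whose law is determined by $\mu$. Their limiting empirical law reveals $\epsilon_{ij}$, so every $\mu$ is recoverable.

Consequently, an array has the law of $\alpha_i+\beta_j+\epsilon_{ij}$, with errors iid given $(\alpha,\beta,\mu)$, if and only if the law of $\sum a_{ij}Y_{ij}$ is unchanged by every rearrangement of the table $a$ which preserves its row and column totals. □

**Remark 3.1:** In Theorem 3.1, the zero in (2.1) cannot be replaced by any positive bound (Case B.1). Without a restriction such as $\dim M<\infty$, statement (a) does not imply (c) (Case B.2). We do not know whether parsimony is needed for (a) to imply (b).

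## 4. A Finite Theorem

In this section $M$ is a subspace of $\mathbb R^n$ which contains the constants and has dimension $d<n$. Condition (E) and mixtures are defined as before, with $N=M^\perp$. Let $H=(h_{ij})$ be the orthogonal projection onto $M$, and put

$$\hat m=HY,\qquad r=Y-\hat m,\qquad \tau^2=\frac{E|r|^2}{n-d}.$$

The Wasserstein distance $W_2$ between two laws on $\mathbb R^k$ is the least value of $(E|U-V|^2)^{1/2}$ over couplings $(U,V)$ of them.

**Theorem 4.1:** *Let $Y\in\mathbb R^n$ be square integrable and satisfy (E). For each $k\le n$ there is a mixture of linear models whose first $k$ coordinates have a law $P_k$ with*

$$W_2^2\big(\mathcal L(Y_1,\ldots,Y_k),\,P_k\big)\le C\,\tau^2\left[\sum_{i=1}^kh_{ii}+\frac{k(d+k)}n\right]. \tag{4.1}$$

*Here $C$ is an absolute constant.*

We first show that the Gauss–Markov structure of the residuals holds exactly.

**Lemma 4.2:** *Under the assumptions of Theorem 4.1, $E(v\cdot Y)^2=\tau^2|v|^2$ for $v\in N$. Hence $E(w\cdot r)^2\le\tau^2|w|^2$ for all $w\in\mathbb R^n$.*

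**Proof:** Let $\Sigma=EYY'$, $v\in N$ and $z=\Sigma v$. List the units in any order. Let $b_i$ be the sum of the $v_j$ which precede $i$, and put $a=b+v$. Since $\sum v_j=0$, $b$ is a rearrangement of $a$. Thus

$$0=a'\Sigma a-b'\Sigma b=z\cdot(a+b).$$

If $i$ immediately precedes $j$, interchanging them changes the right side by $2(z_iv_j-z_jv_i)$. So $z_iv_j=z_jv_i$ for all $i,j$. Every nonzero vector of $N$ is therefore an eigenvector of $\Sigma$. The eigenvalues must all agree, and taking the trace over $N$ identifies them as $\tau^2$. □

**Proof of Theorem 4.1:** The mixture with mean $\hat m$ and zero errors has $W_2^2\le k\tau^2$. We may therefore assume that $d+k\le n/1024$. Write $M=\{(x_i'\beta)_i\mid\beta\in\mathbb R^d\}$.

*Step 1: a small set of units which estimates the first $k$ means.* We use greedy deletion, as in Avron and Boutsidis (2013). If the $x_t$, $t\in B$, span $\mathbb R^d$, put

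$$Q=\Big(\sum_{t\in B}x_tx_t'\Big)^{-1},\qquad h(B)=\sum_{i\le k}x_i'Qx_i .$$

Deleting a unit $t$ with $x_t'Qx_t<1$ increases $h(B)$ by

$$\frac{\sum_{i\le k}(x_i'Qx_t)^2}{1-x_t'Qx_t}.$$

Over $t\in B$, the numerators sum to $h(B)$ and the denominators to $|B|-d$. So some deletion multiplies $h(B)$ by at most $1+1/(|B|-d)$. Going from $n$ units to $L=\lfloor n/8\rfloor$ units costs a factor of at most $(n-d+1)/(L-d+1)\le9$.

Add the units $1,\ldots,k$ to the resulting set and call it $A$. Then $|A|\le n/4$. For $i\le k$, let $b^i$ be the shortest vector supported on $A$ with $\sum_tb^i_tx_t=x_i$. We have

$$\sum_tb_t^i=1,\qquad |b^i|\le1,\qquad\sum_{i\le k}|b^i|^2\le9\sum_{i\le k}h_{ii}.$$

*Step 2: pairs of units which carry the corrections.* Choose at random $L$ disjoint ordered pairs $(u_l,v_l)$ of units outside $A$. The set $S$ of remaining units has $|S|\ge n/2$. For $\xi\in\mathbb R^{2d}$ put

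$$\|\xi\|=\min\Big\{|c|\ \Big|\ \sum_lc_l\,(x_{u_l},x_{v_l})=\xi\Big\}.$$

This is a Euclidean norm on the span of the vectors $(x_{u_l},x_{v_l})$, and is infinite off it.

Let $(j,j^*)$ be a random pair of distinct units of $S$, and put $\ell=\|(x_j,x_{j^*})\|^2$. Then $\ell/(1+\ell)$, read as 1 if $\ell=\infty$, is the leverage of this pair in the $(L+1)\times2d$ matrix formed by all the pairs. The pairs are exchangeable, so its mean is at most $2d/(L+1)\le16d/n$. Fix the $(u_l,v_l)$ so that the conditional mean obeys this bound.

Put $\kappa=1024d/n\le1$. Call $(j,j^*)\in S^2$ *bad* if $j=j^*$ or $\ell>\kappa$, and *good* otherwise. By Markov's inequality the fraction of bad pairs is at most $1/32+2/n\le1/16$.

Let $G$ be the set of $j\in S$ such that at most a quarter of row $j$, and at most a quarter of column $j$, is bad. Then $|G|\ge|S|/2\ge n/4$. If $j,j^*\in G$, at least $9/16$ of the pairs $(p,q)$ have both $(j,q)$ and $(p,j^*)$ good. One such pair is itself good. Since

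$$(x_j,x_{j^*})=(x_j,x_q)-(x_p,x_q)+(x_p,x_{j^*}),$$

we obtain

$$\|(x_j,x_{j^*})\|^2\le9\kappa\qquad\text{for all }j,j^*\in G. \tag{4.2}$$

*Step 3: the exchange.* Let $\pi:A\to G$ be a uniformly random injection, independent of $Y$. Let $\bar x$ be the average of the $x_j$ over $G$. For $i\le k$ put

$$\xi_i=\Big(\sum_tb^i_tx_{\pi t},\ x_{\pi i}\Big)=(\bar x,x_{\pi i})+\sum_tb^i_t\,(x_{\pi t}-\bar x,\,0).$$

By (4.2) and convexity, $(\bar x,x_j)$ and $(x_j,\bar x)$ have squared norm at most $9\kappa$ for $j\in G$. The centered vectors $(x_j-\bar x,0)$ therefore have mean squared norm at most $9\kappa$. By the variance formula for sampling without replacement, the last sum has mean squared norm at most $9\kappa|b^i|^2|G|/(|G|-1)\le18\kappa$. Hence the shortest vector $c^i$ representing $\xi_i$ satisfies $E|c^i|^2\le54\kappa$.

Define

$$\alpha^i=e_i+\sum_tb^i_te_{\pi t}-\sum_lc^i_le_{u_l},\qquad \tilde\alpha^i=e_{\pi i}+b^i-\sum_lc^i_le_{v_l}.$$

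The single permutation $t\leftrightarrow\pi t$, $u_l\leftrightarrow v_l$ carries every $\alpha^i$ to $\tilde\alpha^i$. Also $\sum_t\alpha^i_tx_t=\sum_t\tilde\alpha^i_tx_t=x_i$. Applying (E) to linear combinations shows that, given $\pi$, the vectors $(\alpha^i\cdot Y)_{i\le k}$ and $(\tilde\alpha^i\cdot Y)_{i\le k}$ have the same law. Now

$$\alpha^i\cdot Y=Y_i+(\alpha^i-e_i)\cdot r,\qquad \tilde\alpha^i\cdot Y=\hat m_i+r_{\pi i}+(\tilde\alpha^i-e_{\pi i})\cdot r .$$

Both $\alpha^i-e_i$ and $\tilde\alpha^i-e_{\pi i}$ have squared length $|b^i|^2+|c^i|^2$. By Lemma 4.2, the $W_2$ distance between the laws of $(Y_i)_{i\le k}$ and $(\hat m_i+r_{\pi i})_{i\le k}$ is at most

$$2\tau\Big(9\sum_{i\le k}h_{ii}+54k\kappa\Big)^{1/2}.$$

Finally couple $\pi$, independently of $Y$, with iid uniform draws $j_1,\ldots,j_k$ from $G$, so that $P(j_i\ne\pi i)\le(i-1)/|G|$. Lemma 4.2 gives $\sum_iE(r_{\pi i}-r_{j_i})^2\le4\tau^2k^2/n$. The vector $(\hat m_i+r_{j_i})_{i\le k}$ comes from a mixture of linear models, with mean $\hat m$ and with error law the empirical law of the residuals on $G$. The triangle inequality gives (4.1). □

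**Remark 4.1:** The order $1/n$ in (4.1) cannot be improved. Take $d=1$, $k=2$ and $n$ even, and let $Y$ be a random arrangement of equally many $1$'s and $-1$'s. Exactly one of $Y_1,Y_2$ is positive with probability $\frac12+\frac1{2(n-1)}$. For a mixture this probability is at most $\frac12$. So $W_2^2\ge1/(2(n-1))=\tau^2/(2n)$. We do not claim that the dependence on $k$, $d$ or the leverages is optimal.

**Remark 4.2:** The finite theorems of Diaconis and Freedman (1980) and of Diaconis, Eaton and Lauritzen (1992) hold in variation distance. Case B.3 shows that no such bound follows from (E), even for four observations from two samples of equal size.

## 5. Multivariate Linear Models

Now let the $Y_i$ and the coefficients $a_i$ lie in $\mathbb R^p$, and put $a\cdot Y=\sum a_i'Y_i$. A rearrangement permutes the vectors $a_i$. In the definitions of Section 2, replace $M$ and $N$ by the spaces $M^p$ and $N^p$ of arrays whose $p$ coordinate sequences lie in $M$ and $N$. The error law is an arbitrary law on $\mathbb R^p$, centered coordinatewise.

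**Theorem 5.1:** *For parsimonious $M$, Theorem 3.2 and the first assertion of Theorem 3.1 hold for $p$-dimensional observations.*

**Proof:** Each coordinate sequence satisfies the univariate hypothesis. In Appendix A, use the same random units for all coordinates, fit each coordinate separately, and add the $p$ statistics (A.3). The sum is invariant under translation by $U^p$, where $U$ is the subspace defined there. So the two summed statistics $T_1$ and $T_2$ again have the same law on $\Omega_n$.

By the univariate argument, the remainders in (A.4) tend to zero in probability, and each marginal of the centered empirical law of the residual vectors is tight. The joint empirical laws are therefore tight. Section A.4 and the existence part of Proposition 2.3 now apply as written.

A law is recoverable when its marginals are, so the existence statements follow as in Section 3. The uniqueness argument of Proposition 2.3, applied to each coordinate, gives $\epsilon^*=\epsilon$, and hence $(m^*,\mu^*)=(m,\mu)$. For the necessity of (a), adjoin $p-1$ zero coordinates to the univariate normal example. □

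## Appendix A: Construction of the Error Law

This appendix proves Propositions 2.1 and 2.2. Write $\operatorname{emp}(w)$ for the empirical law of the entries of a finite vector $w$, and $\|\lambda-\eta\|_\infty$ for the largest difference between two distribution functions. The characteristic function of $\lambda$ is $\hat\lambda$, and

$$\Psi_\lambda(a)=\prod_i\hat\lambda(a_i).$$

We use the following form of the Vapnik–Chervonenkis theorem; see Dudley (1978) and Devroye and Lugosi (2001, Chapters 3 and 4).

**(VC)** *Let $\mathcal H$ be a $q$-dimensional vector space of real measurable functions. For an iid sample of size $L$, the largest difference between the sample frequency and the probability of a set $\{h\le0\}$, $h\in\mathcal H$, has mean at most $C\sqrt{q/L}$, with $C$ absolute.*

### A.1: A Measure of Dispersion

Let $\xi_1,\xi_2,\ldots$ be iid with law $\lambda$, and let $Z$ be standard normal. For $s>0$ define

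$$D_s(\lambda)=1-E\,e^{-(\xi_1-\xi_2)^2/2s^2}=1-E|\hat\lambda(Z/s)|^2 .$$

This is unchanged by translation or reflection of $\lambda$, and decreases to 0 as $s\to\infty$.

**Lemma A.1:**

(i) $D_s(\lambda)\le4D_{2s}(\lambda)$.

(ii) $|D_s(\lambda)-D_s(\eta)|\le4\|\lambda-\eta\|_\infty$.

(iii) $D_s(\lambda*\eta)\ge D_s(\lambda)$. *If $D_s(\lambda)\le1/12$, then* $D_s(\lambda*\eta)\ge D_s(\lambda)+\frac12D_s(\eta)$.

(iv) *If some entry of $a$ equals 1, then* $E[1-e^{-(a\cdot\xi)^2/2s^2}]\ge\frac12D_s(\lambda)$.

(v) *If $\lambda$ has median 0, then* $\lambda\{|y|>s\}\le6D_s(\lambda)$.

**Proof:** Part (i) follows from $1-e^{-4x}\le4(1-e^{-x})$. For (ii), the kernel has total variation 2 in each argument, so one can integrate by parts in each argument in turn.

For (iii) take $s=1$. With $\zeta_1,\zeta_2$ iid from $\eta$ and independent of $Z$,

$$D_1(\lambda*\eta)-D_1(\lambda)=E\big[\,|\hat\lambda(Z)|^2\,\{1-\cos((\zeta_1-\zeta_2)Z)\}\big]\ge0 .$$

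For fixed $t$ put $B=1-\cos tZ$ and $q=e^{-t^2/2}$. Then $EB=1-q$, and

$$EB^2=\tfrac12(1-q)^2(q^2+2q+3)\le3(EB)^2 .$$

If $D_1(\lambda)\le1/12$, the Cauchy–Schwarz inequality gives

$$E[(1-|\hat\lambda(Z)|^2)B]\le(3D_1(\lambda))^{1/2}EB\le\tfrac12EB.$$

Thus $E[|\hat\lambda(Z)|^2B]\ge\frac12EB$. Now average over $t=\zeta_1-\zeta_2$.

For (iv),

$$Ee^{-(a\cdot\xi)^2/2s^2}=E\Psi_\lambda(aZ/s)\le E|\hat\lambda(Z/s)|\le(1-D_s(\lambda))^{1/2}\le1-\tfrac12D_s(\lambda).$$

For (v), use $P(|\xi_1-\xi_2|>s)\ge\frac12\lambda\{|y|>s\}$ and $1-e^{-1/2}>\frac13$. □

### A.2: Regression on a Random Pairing

Each sampled unit will be given a random partner, and its observation will be regressed on the design points of both. The partner's term acts as independent noise. By Lemma A.1(iii), a fit which nearly minimizes dispersion must make that term nearly constant.

By (2.1) there are finite sets $S=S_n\subset\{n+1,n+2,\ldots\}$ such that $d=\dim M_S$ satisfies $d/|S|\to0$. Put $L=\lceil\sqrt{d|S|}\,\rceil$, so that $d/L\to0$ and $L/|S|\to0$. All limits below are as $n\to\infty$.

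Independently of $Y$, draw $L$ iid uniform pairs $(u_l,v_l)$ from $S^2$. Discard each pair containing a unit which occurs more than once among the $2L$ draws. Let $\Lambda$ index the retained pairs. The expected fraction discarded is at most $4L/|S|$. The event that $\Lambda$ is empty has probability tending to zero, and on it we set $\delta=s=1$ and $f=g=0$ below.

Given $Y$, consider the functions

$$h(u,v)=tY_u+f_u+g_v,\qquad t\in\mathbb R,\quad f,g\in M_S .$$

They form a space of dimension at most $2d+1$ which contains the constants. Let $\delta$ be the largest difference between the frequencies of a set $\{h\le0\}$ among the retained pairs and in $S^2$. By (VC), $E\delta\to0$. For all $f,g\in M_S$,

$$\big\|\operatorname{emp}\big((Y_{u_l}-f_{u_l}-g_{v_l})_{l\in\Lambda}\big)-\operatorname{emp}(Y_S-f)*\operatorname{emp}(-g)\big\|_\infty\le\delta . \tag{A.1}$$

Define $A:M_S\times M_S\to\mathbb R^\Lambda$ by $A(f,g)=(f_{u_l}+g_{v_l})_l$, and let $V$ be its range. For $w\in\mathbb R^\Lambda$ put

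$$\Delta_s(w)=\inf_{z\in V}D_s(\operatorname{emp}(w-z)).$$

The *fit* $(s,f,g)$ to $w$ is defined in three steps.

1. Let $s$ be the least of $1,2,4,\ldots$ with $\Delta_s(w)\le1/20$.
2. Let $z=P_Vw+z_0$, where $P_V$ is the orthogonal projection onto $V$. Here $z_0$ is the first term of a fixed dense sequence in $V$ for which $D_s(\operatorname{emp}(w-z))\le\Delta_s(w)+1/n$.
3. Let $(f,g)$ be the shortest solution of $A(f,g)=z$.

The fit is a Borel function of $w$. It is also *equivariant*: adding $A(f^0,g^0)$ to $w$ leaves $s$ unchanged, and changes $(f,g)$ by $(f^0,g^0)$ plus an element of $\ker A$.

Let $(s,f,g)$ be the fit to $(Y_{u_l})$, and let $(\tilde s,\tilde f,\tilde g)$ be the fit to $(Y_{v_l})$. Interchanging all the $u_l$ with the $v_l$ preserves the law of the draws and the space $V$. Hence

$$(Y,s,f,g)\overset d=(Y,\tilde s,\tilde g,\tilde f). \tag{A.2}$$

The candidate error law is $\lambda_n=\operatorname{emp}(Y_S-f)$.

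**Lemma A.2:** *$D_s(\operatorname{emp}(g))\to0$ in probability. On $\{s>1\}$ we have $D_s(\lambda_n)\ge1/80-4\delta$.*

**Proof:** Apply (A.1) and Lemma A.1(ii), first to the fit $(f,g)$ and then to the competitor $(f,0)$. With $\Delta_s$ evaluated at $(Y_{u_l})$, this gives

$$D_s(\lambda_n*\operatorname{emp}(-g))\le\Delta_s+\tfrac1n+4\delta,\qquad \Delta_s\le D_s(\lambda_n)+4\delta .$$

When $1/n+4\delta\le1/30$, the first inequality and Lemma A.1(iii) give $D_s(\lambda_n)\le1/12$. The second part of (iii) then gives $\frac12D_s(\operatorname{emp}(g))\le1/n+8\delta$.

If $s>1$, then $4\Delta_s\ge\Delta_{s/2}>1/20$. The second inequality now gives the remaining claim. □

### A.3: Applying the Symmetry

Fix $k\ge2$ and vectors $a,b,c$ supported on $\{1,\ldots,k\}$. Under (E$_0$) assume $a,b\in N$. Under (E) assume only $a-b\in N$. In both cases $\sum a_i=\sum b_i$, and we require $\sum c_i=-\sum a_i$. Take $n\ge k$.

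Draw further iid uniform units $j_1,\ldots,j_{2k}$ from $S$. Write $J=(j_1,\ldots,j_k)$ and $K=(j_{k+1},\ldots,j_{2k})$. Let $\Omega_n$ be the event that:

- $\Lambda$ is nonempty;
- the $j_p$ are distinct and differ from all the $u_l$ and $v_l$;
- every $(f^0,g^0)\in\ker A$ has $f^0_{j_p}+g^0_{j_q}=0$ for all $p\ne q$.

This event does not involve $Y$. On it, each element of $\ker A$ has $f^0_{j_p}=\gamma$ and $g^0_{j_p}=-\gamma$ for all $p$, for some constant $\gamma$.

We claim that $P(\Omega_n)\to1$. Only the last requirement needs comment. A real vector space is not a finite union of proper subspaces. So $\ker A$ has an element for which $h(u,v)=f^0_u+g^0_v$ vanishes only at those pairs where it vanishes for every element. This $h$ is zero on the retained pairs. Hence $\{h>0\}$ and $\{h<0\}$ each have frequency at most $\delta$ in $S^2$, and the claim follows.

Fix draws in $\Omega_n$, and put $F=\{1,\ldots,k\}\cup S$. Let $\sigma$ be the permutation of $F$ which interchanges $u_l$ with $v_l$ for $l\in\Lambda$, and $i$ with $j_i$ for $i\le k$. Write $y^\sigma=(y_{\sigma i})_i$. For $y\in\mathbb R^F$, let $(s(y),f(y),g(y))$ be the fit to $(y_{u_l})$, and define

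$$T(y)=a\cdot y-a\cdot g(y)_J+b\cdot\big(y-f(y)\big)_J+c\cdot\big(y-f(y)-g(y)\big)_K . \tag{A.3}$$

Replace $y$ by $y+m+\tilde m^\sigma$, where $m,\tilde m\in M_F$. By equivariance, $s(y)$ is unchanged. At the units $j_p$, $f(y)$ increases by $m+\gamma$ and $g(y)$ by $\tilde m-\gamma$, for some constant $\gamma$. So $T$ increases by

$$a\cdot m+b\cdot\tilde m+\gamma\Big(\sum a_i-\sum b_i\Big)=a\cdot m+b\cdot\tilde m .$$

Therefore $(s(y),T(y))$ is invariant under translation by the subspace

$$U=M_F+M_F^\sigma\ \text{ under (E}_0),\qquad U=\{m-m^\sigma\mid m\in M_F\}\ \text{ under (E)}.$$

If $\alpha\perp U$, then $\alpha,\alpha^\sigma\in N$ in the first case, and $\alpha-\alpha^\sigma\in N$ in the second. In either case $\alpha\cdot Y\overset d=\alpha\cdot Y^\sigma$. By the Cramér–Wold theorem, $Y_F$ and $Y_F^\sigma$ have equally distributed projections on $U^\perp$.

On $\Omega_n$, the variables $T(Y)$ and $T(Y^\sigma)$ are equal respectively to

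$$\begin{aligned}T_1&=a\cdot Y+b\cdot(Y-f)_J+c\cdot(Y-f)_K-[\,a\cdot g_J+c\cdot g_K\,],\\ T_2&=b\cdot Y+a\cdot(Y-\tilde g)_J+c\cdot(Y-\tilde g)_K-[\,b\cdot\tilde f_J+c\cdot\tilde f_K\,].\end{aligned} \tag{A.4}$$

These formulas make sense off $\Omega_n$ as well. Averaging over the draws, we conclude that for every bounded Borel $\phi$,

$$E\phi(s,T_1)-E\phi(\tilde s,T_2)\to0 . \tag{A.5}$$

The bracketed remainder in $T_1$ has coefficients summing to zero. It is thus a fixed linear combination of the differences $g_{j_p}-g_{j_1}$. By Lemma A.2 and the definition of $D_s$, the remainder divided by $s$ tends to zero in probability. By (A.2), so does the remainder in $T_2$ divided by $\tilde s$.

**Lemma A.3:** *The scales $s$ and $\tilde s$ are bounded in probability, so both remainders in (A.4) tend to zero in probability. If $\mu_n$ is the translate of $\lambda_n$ in $\mathcal P_0$, the laws of the random measures $\mu_n$ are tight.*

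**Proof:** By parsimony $N\neq\{0\}$. Take $a\in N$ with an entry equal to 1, and $b=c=0$. Put

$$\omega(t)=E[1-e^{-(a\cdot Y)^2/2t^2}],$$

which decreases to 0 as $t\to\infty$. For $t\ge1$, apply (A.5) with $\phi(s,x)=1_{\{s>t\}}(1-e^{-x^2/2s^2})$. The first expectation is at most $\omega(t)+o(1)$. By Lemma A.1(iv), (A.2) and Lemma A.2, the second is at least

$$\tfrac12E\big[1_{\{s>t\}}D_s(\lambda_n)\big]\ge\tfrac1{160}P(s>t)-o(1).$$

So $\limsup P(s>t)\le160\,\omega(t)$, which proves the first assertion.

Now apply (A.5) with $\phi(s,x)=1-e^{-x^2/2t^2}$. The same argument gives $\limsup ED_t(\lambda_n)\le2\omega(t)$. By Lemma A.1(v), $\limsup E\mu_n\{|y|>t\}\le12\,\omega(t)$. Thus the mean measures $E\mu_n$ are tight, and this implies tightness of the laws of $\mu_n$. □

### A.4: Proof of Proposition 2.1

Take a subsequence along which $(Y,\mu_n)$ converges in law, to $(Y,\mu)$ say. The subsequence does not depend on $a,b,c$.

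Apply (A.5) with $\phi=e^{\mathrm ix}$, drop the remainders, average over $J$ and $K$, and use (A.2). The products $\Psi_\lambda(b)\Psi_\lambda(c)$ and $\Psi_\lambda(a)\Psi_\lambda(c)$ are bounded and continuous in $\lambda$. They are unchanged by translation of $\lambda$, since their coefficients sum to zero. In the limit,

$$E\big[\{e^{\mathrm i\,a\cdot Y}\Psi_\mu(b)-e^{\mathrm i\,b\cdot Y}\Psi_\mu(a)\}\Psi_\mu(c)\big]=0 . \tag{A.6}$$

By the same translation invariance, we may take $\mu\in\mathcal P_0$.

Let $H(\mu)$ be the conditional expectation, given $\mu$, of the expression in braces. Appending to $c$ any vector $c^0$ with sum zero gives

$$E[H(\mu)\Psi_\mu(c)\Psi_\mu(c^0)]=0 .$$

The functions $\mu\mapsto\Psi_\mu(c^0)$ include 1 and are closed under products and conjugation. Those with rational $c^0$ determine the law of $(\xi_i-\xi_1)_i$ for $\xi$ iid from $\mu$. The limiting empirical law of that sequence is a translate of $\mu$. So countably many of the functions separate the points of the standard Borel space $\mathcal P_0$, and they generate its $\sigma$-field. By the monotone class theorem, $H(\mu)\Psi_\mu(c)=0$ almost surely.

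Let $c$ have $q$ entries, each equal to $-\sum a_i/q$. For each $\mu$, $\Psi_\mu(c)\ne0$ when $q$ is large. Hence $H(\mu)=0$ almost surely, that is,

$$E[e^{\mathrm i\,a\cdot Y}\mid\mu]\,\Psi_\mu(b)=E[e^{\mathrm i\,b\cdot Y}\mid\mu]\,\Psi_\mu(a). \tag{A.7}$$

Taking $a\in N$ and $b=0$ gives (2.2). Under (E), take $a$ arbitrary and $b=a+v$ with $v\in N$. The two sides of (A.7) are then the conditional expectations, given $\mu$, of

$$e^{\mathrm i\{a\cdot(Y+\epsilon)+v\cdot\epsilon\}}\qquad\text{and}\qquad e^{\mathrm i\{a\cdot(Y+\epsilon)+v\cdot Y\}} .$$

This proves (2.3). □

### A.5: Proof of Proposition 2.2

Let $\mu$ and $\mu^*$ be the directing measures, and draw $u_1,\ldots,u_L$ as in Section A.2. Whenever $u_l$ repeats an earlier unit, replace $\epsilon_{u_l}$ by a fresh draw from $\mu$. This affects a vanishing fraction of the pairs $(u_l,\epsilon_{u_l})$, and makes them iid given $\mu$. By (VC),

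$$\sup_{f\in M_S}\big\|\operatorname{emp}\big((\epsilon_{u_l}+f_{u_l})_l\big)-\mu*\operatorname{emp}(f)\big\|_\infty\to0$$

in probability. The same holds for $\epsilon^*$ and $\mu^*$. Use $f=(\epsilon^*-\epsilon)_S$ in the first statement and $f=0$ in the second. With $\eta_n=\operatorname{emp}((\epsilon^*-\epsilon)_{S_n})$, we get $\|\mu*\eta_n-\mu^*\|_\infty\to0$ almost surely along a subsequence.

By Lemma A.1, $D_s(\mu^*)\ge D_s(\mu)$ for all $s$. By symmetry the two are equal. Choose $s$ with $D_s(\mu)\le1/12$. Then (iii) forces $D_s(\eta_n)\to0$. By (i) and (v), $\eta_n$ centered at its median tends weakly to the point mass at 0. So $\mu*\eta_n$ tends to $\mu^*$, while suitable translates of it tend to $\mu$. The translations must be bounded, and hence $\mu^*$ is a translate of $\mu$. □

## Appendix B: Some Counterexamples

Conditions (E) and (E$_0$) are linear in the law of $Y$. They therefore hold for signed versions of the linear model, whenever these happen to be probability laws.

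### Case B.1: A Positive Proportion of Parameters

Divide the units into groups of size $q\ge3$, and let $M$ consist of the sequences which are constant on groups. The infimum in (2.1) is $1/q$. We show that Theorem 3.1 fails.

Let $\nu$ be the signed measure on $\mathbb Z$ with total mass 1 which is proportional to $2^{-|y|}$ at $y\ne0$ and to $-\eta$ at $0$, where $\eta=2^{-q^2}/q$. The image of $\nu^{\otimes q}$ in $\mathbb Z^q$ modulo constants gives the class of $y$ the mass

$$\sum_{t\in\mathbb Z}\prod_{i\le q}\nu(y_i+t).$$

At most $q$ values of $t$ make some $y_i+t$ zero. Each is within $q$ of a value which does not. The term at the former is at most $\eta2^{q^2}=1/q$ times the term at the latter, in absolute value. So the image is a probability measure.

Let the groups be independent, each with this law and with first entry 0. Then $Ee^{\mathrm i\,a\cdot Y}=\prod\hat\nu(a_i)$ for $a\in N$, so (E$_0$) holds.

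Suppose that $Y-\epsilon\in M$, where $\epsilon$ is exchangeable with directing measure $\mu$. The law of large numbers across groups gives, almost surely,

$$\hat\mu(s)\hat\mu(t)\hat\mu(-s-t)=\hat\nu(s)\hat\nu(t)\hat\nu(-s-t)\qquad\text{for all }s,t.$$

Near 0, the ratio $\hat\mu/\hat\nu$ is therefore continuous, of modulus one and multiplicative. So a translate of $\mu$ has characteristic function equal to $\hat\nu$ near 0. Now $\hat\nu$ is analytic on $\mathbb R$, and so is any characteristic function which is analytic near 0. The two must agree everywhere, which is impossible because $\nu(0)<0$. □

### Case B.2: Infinitely Many Parameters and No Moments

We construct a parsimonious model which satisfies (a) of Theorem 3.2 but not (c).

The units are infinitely many controls together with the vertices of a rooted tree. Each vertex at depth $n$ has $L_n$ children, with $L_n$ chosen below. Let $M_0$ consist of the sequences which vanish on the controls and satisfy

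$$\sum_{c\text{ a child of }v}m_c=\sqrt{L_n}\,m_v\qquad\text{for every $v$ at depth $n$}.$$

Let $M$ be spanned by $M_0$ and the constants. The controls make $M$ parsimonious. For $m\in M_0$, the sum of squares at depth $n$ is nondecreasing in $n$, by the Cauchy–Schwarz inequality. So (3.1) holds.

Put $t_0=1$ and $t_{n+1}=\sqrt{L_n}\,t_n$. Each infinite path from the root has a *path vector* in $M_0$, equal to $t_n$ at its vertex of depth $n$ and zero off the path.

Let the $\epsilon_i$ be iid with density

$$\varphi(y)=\sum_{j\ge1}\frac{2^{-j-1}}{j(j+1)}\,e^{-|y|/2^j}.$$

Take $L_n=8^r$, where $r=r_n$. Split $\varphi=\varphi_0+\varphi_1$ into the terms with $j<2r$ and $j\ge2r$. Then, for $t>0$,

$$\varphi_0\le12r^24^r\varphi_1,\qquad\varphi_1(y-t)\le e^{t/4^r}\varphi_1(y).$$

Grow a random path from the root. From its vertex at depth $n$, move to the first child whose error was drawn from the component $\varphi_1$. If there is none, move to a uniformly chosen child. Add $t=t_{n+1}$ to the error of that child. The errors of the $L_n$ children then have joint density

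$$\sum_i\varphi_1(y_i-t)\prod_{l<i}\varphi_0(y_l)\prod_{l>i}\varphi(y_l)+\frac1{L_n}\sum_i\varphi_0(y_i-t)\prod_{l\ne i}\varphi_0(y_l).$$

This is at most $\exp(t_n2^{-r/2})(1+12r^22^{-r})\prod_l\varphi(y_l)$. Choose the $r_n$ successively so that this factor is at most $1+2^{-n}$. Conditioning level by level shows that the random path vector $w$ satisfies

$$\mathcal L(\epsilon+w)\le C\,\mathcal L(\epsilon)$$

for a finite constant $C$.

For a vertex $c$, let $w^c$ be the vector of the path which goes to $c$ and then follows first children. Let $u$ be this vector for the root. For any other vertex $c$, with parent $v$, put $z^c=w^c-w^v$. The vector $z^c$ vanishes at depths less than that of $c$, and $w=u+\sum z^c$, summed along the random path.

Put $\zeta=\sum_c\xi_cz^c$, where the $\xi_c$ are independent Laplace variables, independent of everything else, whose reciprocal scales sum to 1. Subtracting 0 or 1 from each $\xi_c$ gives a law which is at most $e$ times the original. Since

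$$u+\zeta+\epsilon=(\zeta+u-w)+(\epsilon+w),$$

the mixtures $P_0=\mathcal L(\zeta+\epsilon)$ and $P_1=\mathcal L(u+\zeta+\epsilon)$ satisfy $P_1\le eCP_0$. With $\gamma=1/(eC)$, the measure $(1+\gamma)P_0-\gamma P_1$ is therefore a probability law satisfying (E).

Under this law the controls are iid with density $\varphi$. If it were a mixture, the error law would be a translate of $\varphi$, and the observation at the root would satisfy $|Ee^{\mathrm i\pi Y_{\rm root}}|\le\hat\varphi(\pi)$. But this expectation equals $(1+2\gamma)\hat\varphi(\pi)$, and $\hat\varphi(\pi)>0$. □

### Case B.3: Variation Distance

Consider two samples of size $q\ge2$, and let $M$ consist of the vectors constant on each. Put units 1 and 2 in the first sample, and units 3 and 4 in the second. For every $q$ we construct a square integrable $Y$ satisfying (E), and an event about $(Y_1,\ldots,Y_4)$ whose probability is at least $7/8$. The same event has probability at most $3/4$ under every mixture.

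On $\mathbb Z^{2q}$ let $f(y)=\prod_i2^{-|y_i|}/3$. Let $x$ be the indicator of the first sample, and put $\gamma=2^{-q-1}$. Since $f(y\pm x)\le2^qf(y)$, the function

$$(1+2\gamma)f(y)-\gamma f(y-x)-\gamma f(y+x)$$

is a probability law. It satisfies (E), and under it $(y_1-y_3)(y_2-y_4)$ has mean $-2\gamma$.

Take $p$ independent vectors $Y^{(1)},\ldots,Y^{(p)}$ with this law, and real numbers $\omega_1,\ldots,\omega_p$ which are linearly independent over the rationals. Then $Y=\sum\omega_lY^{(l)}$ satisfies (E). Give the additive group generated by the $\omega_l$ the inner product which makes them orthonormal. Let $B$ be the event that $Y_1-Y_3$ and $Y_2-Y_4$ lie in this group and have negative inner product. By the law of large numbers, $P(B)\ge7/8$ for large $p$.

Under a linear model the two differences are $\beta+U$ and $\beta+V$, where $U$ and $V$ are independent and symmetric. The four pairs $(\beta\pm U,\beta\pm V)$ have the same law. They cannot all satisfy the condition defining $B$, because their inner products would sum to $\langle2\beta,2\beta\rangle\ge0$. So $B$ has probability at most $3/4$ under every linear model, and hence under every mixture. □
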